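# Counting Cost Changes in Unbalanced Transportation on a Few Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

On a line, successive shortest paths solve unbalanced optimal transport (UOT) quickly, because the cost of the shortest path changes only a linear number of times. On general networks it can change exponentially often. We ask what happens for $N$ points on $k$ horizontal rows with the Manhattan distance. We prove that the number of changes is polynomial in $N$ for every fixed $k$, and that the degree lies between $2^{\lfloor (k-1)/2\rfloor}$ and $2^{\mathcal O(k\log k)}$. The upper bound extends to all minimum-cost flow problems on grids with $k$ rows.

## 1 Introduction

In UOT, supplies are moved at least cost to sinks whose capacity need not be used up. The successive shortest path algorithm (SSP) does this by repeatedly sending flow along a cheapest residual path. For points on a line, Gouvine [1] loads the sources from left to right and bundles the steps that have the same cost. Only $\mathcal O(N)$ events remain, which gives an $\mathcal O(N\log N)$ algorithm.

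That algorithm is used in circuit placement, where the available positions form rows. It is therefore natural to ask whether bundling still leaves few steps on two rows, or on ten. The argument for one row does not apply: a path can now weave between rows in exponentially many ways, and the flow on an edge can reverse repeatedly.

This paper shows that the number of steps is polynomial for any fixed number of rows. The same bound applies to the curve of all optimal partial transport costs, which can thus be computed in strongly polynomial time for arbitrary masses. However, the degree must grow exponentially with the number of rows. Three rows can force $\Omega(N^2)$ steps, five rows $\Omega(N^4)$, and seven rows $\Omega(N^8)$.

## 2 Prior work

Near-linear algorithms for UOT on a line appear in [1, 2]. The cost as a function of the transported mass, called the profile, is studied in [3]. For unit masses on a line it is computed in near-linear time [4, 5]. With unit masses the number of pieces is trivially linear, whereas for general masses this number is the first obstacle.

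Zadeh [6] showed that SSP can take exponentially many steps. The simpler network of Disser and Skutella [7] is a chain of four-cycles, so planarity and bounded pathwidth together do not give a polynomial bound. Such bounds are known for two-terminal series-parallel networks [8] and for randomly perturbed costs [9].

On grids with few rows, Ahmed et al. [10] bound the number of flow values at extreme points, under restrictions on the capacities and the terminals. Gajjar and Radhakrishnan [11] consider thin grids for a different problem, a single shortest path with varying edge lengths. We know of no earlier polynomial bound for SSP on grids of bounded height.

Our upper bound uses three classical ideas:

- the loop representation on the medial graph [12];
- Cauchy's method of counting sign changes with Euler's formula, as applied to edge flows in [13];
- the Sauer–Shelah lemma [14].

Our lower bound reverses the flow through a bridge, as in [6, 7]. We also recurse on the four arms of the bridge, so that each level squares the number of steps instead of doubling it.

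## 3 Algorithm and upper bound

We first state the problem as a flow problem on a grid. We then encode each solution as a system of mirrors, and show that two solutions can only differ in a simple way along the top of the grid. Finally, we count the solutions by removing one level of mirrors at a time.

### 3.1 Problem statement

There are $n$ sources $u_i$ with supplies $s_i$ and $m$ sinks $v_j$ with demands $d_j$. These $N=n+m$ points lie on $k$ horizontal lines. The problem is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{i,j}\lVert u_i-v_j\rVert_1\,x_{ij}\\
\text{subject to}\quad&\sum_j x_{ij}=s_i,\qquad \sum_i x_{ij}\le d_j,\qquad x_{ij}\ge0 .
\end{aligned}
$$

SSP with bundling is the primal-dual method of Ford and Fulkerson [15]:

> **Algorithm 1: bundled SSP**
>
> For each source $i$, while $i$ has supply left:
> 1. Find the least cost of a residual path from $i$ to a sink with unmet demand.
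> 2. Send as much supply as possible on paths of this cost, by one maximum flow computation.

The *loading curve* $F_i(\theta)$ is the optimal cost when the sources before $i$ ship everything, source $i$ ships $\theta$, and the others ship nothing. Its slope is the cost of the shortest path, so each iteration traverses one linear piece. The *profile* is the least cost of shipping a total mass $\theta$ when each source ships at most $s_i$. The same method traces it if paths may start at any source with supply left.

We count the breakpoints of these curves in a more general model.

**Definition 3.1.** A *grid network* consists of a grid $G$ with $k\ge2$ rows and at least two columns, and two *poles* $S,T$ joined to every vertex of $G$. Each edge $e$ has a reference orientation and a convex piecewise linear cost $f_e$, defined on a compact interval that may be a single point. The *size* of the network is the total number of breakpoints of the $f_e$, including interval ends. Its *cost curve* $F(\theta)$ is the least cost of an $S$–$T$ flow of value $\theta$.

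This covers arbitrary capacities and linear costs. A missing edge has the interval $\{0\}$.

To model transport, draw a vertical line through each point. Give a grid edge of length $\ell$ the cost $\ell|x|$ for $|x|\le\sum_i s_i$. The pole edges have zero cost. The edge from sink $j$ to $T$ has the interval $[0,d_j]$, and the edge from $S$ to source $i$ has the interval $\{s_i\}$, $[0,s_i]$ or $\{0\}$. Intervals of coincident points are added. Up to a shift of $\theta$, every loading curve and the profile are then cost curves of networks of size $\mathcal O(kN)$.

We use the standard optimality conditions [16]. A flow $x$ of value $\theta$ is optimal and $\lambda\in\partial F(\theta)$ if and only if there are potentials $y$ such that

$$
y_T=0,\qquad y_S=\lambda,\qquad y_u-y_v\in\partial f_e(x_e)\quad\text{for every edge }e=(u,v). \tag{1}
$$

We call $y_u-y_v$ the *tension* of $e$.

### 3.2 Properties

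We first remove degeneracy. Extend every $f_e$ to $\mathbb R$ with slopes $-K$ and $K$. Each linear piece of $F$ is certified by one potential, so $F$ is unchanged on its domain when $K$ is large.

Next, perturb the breakpoints and slopes of the $f_e$ to make them linearly independent over $\mathbb Q$. The curve converges pointwise to $F$ as the perturbation vanishes. For a small perturbation it therefore remains non-affine on disjoint intervals around the old breakpoints. It suffices to count the breakpoints of the perturbed curve.

For each breakpoint $\theta$, choose $\lambda$ in the interior of $\partial F(\theta)$ and outside the rational span of the slopes. Fix a pair $(x,y)$ satisfying (1), and call it the *solution* at $\theta$.

**Definition 3.2.** Number the open linear pieces and the breakpoints of $f_e$ from left to right, starting at $0$. The *state* of $e$ is the number of the one containing $x_e$. The edge is *rigid* if its state is even, so that the state fixes its tension. It is *blocked* if its state is odd, so that the state fixes its flow.

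Let $L$ be the total number of states of all edges. It is at most three times the size.

When comparing two solutions, we write $\Delta$ for the second minus the first. An edge is *changed* if its state differs. We direct it along its reference orientation if the state increases, and against it otherwise.

**Theorem 3.1.** The solutions have the following properties.

1. The rigid edges form a spanning tree once $S$ and $T$ are identified.
2. A changed edge has $\Delta x>0$ in its direction, and $\Delta y$ is strictly larger at its tail than at its head.
3. If $\Delta\theta>0$, then $0\le\Delta y_v\le\Delta\lambda$ for every vertex $v$.

*Proof.* Identify the poles. The edges whose tension equals one of their slopes contain no cycle, since a cycle would give a rational relation among the slopes and $\lambda$. The blocked edges contain no cut, since flow conservation would give a relation among the breakpoints. The rigid edges thus form a connected spanning subgraph of an acyclic set, and the two sets coincide. This proves 1.

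In particular, the tension of a blocked edge lies strictly between the two adjacent slopes. A larger state therefore means a strictly larger flow and a strictly larger tension, which proves 2.

For 3, note that $\Delta\lambda>0$. Suppose that $X=\{v:\Delta y_v<0\}$ is nonempty. It contains no pole. Every edge on its boundary changes tension, so it is either unchanged and blocked, or changed and directed into $X$. Conservation excludes the second kind, and then the whole boundary is blocked, contradicting 1. The upper bound is symmetric. ∎

By property 3, the state of each pole edge is monotone in $\theta$. The solutions therefore fall into at most $L$ *phases*, in each of which all pole edges have fixed states. By property 1, the states determine the flow. Distinct solutions in a phase thus have distinct states on $G$.

Call a vertex with a rigid pole edge an *anchor* of the phase. In every solution of the phase, the rigid edges of $G$ form a forest with exactly one anchor in each tree.

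### 3.3 Mirror encoding

Draw $G$ with its columns at consecutive integer abscissae, and put a *site* at the midpoint of each edge. Around each vertex, join consecutive sites by *links*, directed counterclockwise. This is the medial graph of $G$. Every link has a vertex on its left and a face on its right. Every site has two incoming and two outgoing links, and there are at most $L$ links.

**Definition 3.3.** A *pattern* assigns an arbitrary state in $\{0,\dots,L-1\}$ to each edge of $G$. It places a two-sided mirror at each site, along the edge if the state is even (rigid) and across it otherwise. A mirror is *flat* if it is horizontal and *upright* if it is vertical.

A link arriving at a rigid site continues along the same face, around the other end of the edge. A link arriving at a blocked site continues around the same vertex. A pattern thus defines a permutation of the links, whose cycles are non-crossing curves.

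Set $w=8k$. The ends of a link are within horizontal distance $1/2$ of its vertex. Hence any abscissa lies between the two ends, inclusive, of at most $w$ links. We say that a site lies in an interval $J$ if its abscissa does. At most $2w$ links have exactly one end in $J$.

**Definition 3.4.** Given two patterns, direct their changed edges as above. Join the links through the mirrors at all unchanged sites, and erase the closed curves that meet no changed site. The result is a 4-regular plane graph on the changed sites, called the *diagram* of the pair. Its edges are *strands*, and the facial walks of its components are *contours*.

Label the four angles at a changed site *tail*, *left*, *head* and *right*, according to the direction of its edge. A contour is a *defect* if all its angles have the same label.

Mirrors preserve the vertex side and the face side of a link. A contour therefore either uses only the labels tail and head (a *vertex contour*), or only the labels left and right (a *face contour*).

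To define the *sign* of a link, follow it to the first changed site. The sign is $+$ if the vertex on its left is then the tail, $-$ if it is the head, and $0$ if no changed site is reached. Zeros are ignored when counting alternations of sign.

The sites lie on $2k-1$ horizontal levels. A family of patterns has *height* $h$ if, above the lowest $h$ levels, its patterns agree and all mirrors are flat. Its *top level* is the $h$-th from the bottom. The *upper links* are the two links that bound the upper angle of each site on this level.

**Theorem 3.2.** If two patterns in a family of height $h\ge1$ have at most $q$ defects, then the signs of the upper links, read from left to right, alternate at most $2q$ times.

*Proof.* A strand leaves a site between the labels (tail, left) or (head, right). It arrives between (tail, right), with sign $+$, or between (head, left), with sign $-$. The label therefore changes on exactly one side of each strand.

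Let the diagram have $V$ sites and $c$ components. There are $2V$ label changes in total and, by Euler's formula, $V+2c$ contours. A contour that is not a defect has at least two changes. So any $j\le c$ contours together have at most

$$
2V-2(V+2c-j-q)\le 2q-2j \tag{2}
$$

changes.

The flat mirrors just above the top level join into a horizontal segment that no strand crosses. If $h=2k-1$, use a segment above the whole drawing. Join this segment to the upper links by disjoint arcs inside the upper angles.

All upper links that were not erased thus border one face of the diagram. This face has at most one contour in each component, so they lie on $j\le c$ contours. Since the arcs are disjoint, each contour meets its upper links in cyclic left-to-right order, up to reversal, and two contours cannot interleave.

Assume $j\ge1$, as there is otherwise nothing to prove. A sequence on $j$ symbols with no subsequence $abab$ has at most $2j-1$ runs. There are thus at most $2j-2$ alternations between runs, and at most $2q-2j$ inside them by (2). ∎

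We will identify a pattern by following rays through its mirrors.

**Definition 3.5.** Fix a set of links, called *roots*. A root is located at its starting site. In a given pattern, its *trail* starts with the root, follows the mirrors, and stops just before it would use a root again.

The *signed state* of a link is the state of its end site, negated unless the vertex on its left is the reference tail of that edge. The *record* of a root is the list of signed states along its trail. A root is *open* in a family if its record is not the same in all patterns of the family.

The trails of one pattern have no link in common. If a root has different records in two patterns, its two trails agree up to a changed site. At that site, the difference of the signed states has the sign of the root.

**Definition 3.6.** A family of patterns is *$(\alpha,M)$-traceable* if it has a set of roots with two properties.

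- **(T1)** The roots have a fixed order, and fixed factors $\pm1$, such that for every pair of patterns their signs times these factors alternate at most $\alpha$ times.
- **(T2)** For every subfamily, and every interval $J$ containing at most $4w$ of its open roots, the patterns of the subfamily have at most $M$ different restrictions to $J$.

In the situation of (T2), at most $6w$ trails of open roots meet $J$ in any one pattern: at most $4w$ start there, and at most $2w$ enter from outside.

### 3.4 Complexity analysis

**Theorem 3.3.** The cost curve of a grid network with $k$ rows has at most $L^{2^{\mathcal O(k\log k)}}$ breakpoints.

*Proof.* Let $B_h(q)$ be the largest size of a family of height $h$ in which every pair has at most $q$ defects. Clearly $B_0(q)=1$. The lemmas below show that:

- an $(\alpha,M)$-traceable family has at most $M(LM+1)^{(\alpha+1)w}$ patterns (Lemma 3.2);
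- the patterns of a phase are $(0,B_{2k-1}(10w))$-traceable (Lemma 3.3);
- a family counted by $B_h(q)$ splits into at most $(L^2+1)^{2q+1}$ families that are $(2q,B_{h-1}(q+16w))$-traceable (Lemma 3.4).

Put $q_h=10w+16w(2k-1-h)=\mathcal O(k^2)$ and $b_h=\log(L\,B_h(q_h))$. The first and third statements give $b_h\le Ck^3\,b_{h-1}$ for an absolute constant $C$. Since $b_0=\log L$, we have $b_{2k-1}\le(Ck^3)^{2k-1}\log L$.

With $M=B_{2k-1}(10w)$, there are at most $L$ phases of at most $M(LM+1)^w$ solutions each. The bound follows. ∎

**Theorem 3.4.** For $N$ points on $k\ge2$ rows, and for any order of the sources, Algorithm 1 performs at most $N^{2^{\mathcal O(k\log k)}}$ iterations. The same bound holds for the number of pieces of the profile. For fixed $k$, all these curves are computed in strongly polynomial time.

*Proof.* Apply Theorem 3.3 to the $n$ loading curves and to the profile, with $L=\mathcal O(kN)$. Each piece requires one shortest path computation and one maximum flow computation. ∎

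**Lemma 3.1.** Consider vectors with at most $L$ coordinates, each taking values in an ordered set of at most $M$ elements. If the coordinatewise comparison of any two vectors alternates at most $\alpha$ times, then there are at most $(LM+1)^{\alpha+1}$ vectors.

*Proof.* The Sauer–Shelah lemma [14] implies that a family of subsets of an $R$-element set that shatters no $d+1$ elements has at most $(R+1)^d$ members. Represent a vector $z$ by the set $\{(i,a):z_i\ge a\}$. The elements of a shattered set have distinct coordinates $i$. If there were $\alpha+2$ of them, the two alternating subsets would give two vectors with $\alpha+1$ alternations. ∎

**Lemma 3.2.** An $(\alpha,M)$-traceable family has at most $M(LM+1)^{(\alpha+1)w}$ patterns.

*Proof.* We split the family in $w$ rounds. In each round, every current subfamily is treated as follows.

For each open root $\rho$, let $J_\rho$ be the set of abscissae $z$ such that the closed interval between $z$ and $\rho$ contains at most $2w$ open roots. This is an interval with at most $4w$ open roots. Truncate the record of $\rho$ before its first site outside $J_\rho$. By (T2), the truncated record takes at most $M$ values.

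No value is a proper prefix of another, because the entries already read determine whether to stop. Order the values lexicographically, and reverse the order if the factor of $\rho$ is $-1$. By (T1) and Lemma 3.1, the vector of truncated records takes at most $(LM+1)^{\alpha+1}$ values. We split the subfamily according to this vector.

We claim that no root is open after $w$ rounds. Fix a pattern $\sigma$ and follow the subfamilies that contain it. The *span* of a root is the smallest interval containing the sites of its trail in $\sigma$. Since trails share no link, every abscissa lies in at most $w$ spans. In particular, a chain of nested spans has length at most $w$.

Let $\rho$ be an open root whose span $I$ is minimal under inclusion among open roots. The span of any open root located in $I$ contains an end of $I$, as it would otherwise lie strictly inside. Hence $I$ contains at most $2w$ open roots, and $I\subseteq J_\rho$. The record of $\rho$ in $\sigma$ is not truncated, so $\rho$ is no longer open after the split.

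Each round thus removes all minimal spans, which proves the claim. By (T2) with $J=\mathbb R$, each final subfamily has at most $M$ patterns. ∎

**Lemma 3.3.** The patterns of a phase are $(0,B_{2k-1}(10w))$-traceable.

*Proof.* Take as roots one link around each anchor. The trail of such a root goes once around the rigid tree of its anchor, and visits every edge incident to that tree.

*Property (T1).* Compare two solutions with $\Delta\theta>0$. Until a trail reaches a changed site, the vertex on its left moves only along unchanged rigid edges. This vertex has $\Delta y=0$ if the anchor is attached to $T$, and $\Delta y=\Delta\lambda$ if it is attached to $S$. By Theorem 3.1, it cannot be a tail in the first case or a head in the second. With the factor $-1$ for the anchors of $T$, there is no alternation.

*Property (T2).* We first locate the defects of a pair $\sigma,\tau$ in the subfamily.

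A face contour follows a closed walk of $G$ made of changed edges and unchanged rigid edges. If it were a defect, all its changed edges would point the same way along the walk. This is impossible, since $\Delta y$ decreases strictly along changed edges and is constant along the others.

A vertex contour goes around a component $X$ of the unchanged rigid edges of $G$. Since $X$ is a tree, the contour meets every end of a changed edge at $X$. If $X$ has no anchor, every unchanged edge leaving $X$ is blocked, including the pole edges. Conservation then requires both a head and a tail on the contour.

Every defect therefore goes around a component with an anchor, and different defects have different anchors. The trail of this anchor in $\sigma$ visits all sites of the defect, so its root is open.

Now let $J$ be as in (T2), and overwrite all sites outside $J$ with fixed states. A strand of the new diagram is an old strand unless it leaves $J$. There are at most $2w$ such strands, and each lies on two contours. Every other defect is an old defect with a site in $J$, so it corresponds to one of the at most $6w$ open trails that meet $J$.

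The overwritten patterns thus have at most $10w$ defects per pair, and there are at most $B_{2k-1}(10w)$ of them. ∎

**Lemma 3.4.** A family of height $h\ge1$ with at most $q$ defects per pair splits into at most $(L^2+1)^{2q+1}$ families that are $(2q,B_{h-1}(q+16w))$-traceable.

*Proof.* Each site of the top level has one incoming upper link. By Theorem 3.2, Lemma 3.1 applies to the signed states of these links with $\alpha=2q$. The top level therefore takes at most $(L^2+1)^{2q+1}$ values. Split the family accordingly, and consider one part.

Call the sites of the top level with upright mirrors *gates*. Take as roots both outgoing links of every gate.

*Property (T1).* An upright mirror joins each upper link to a lower link. The two roots of a gate therefore have the signs of its two upper links, and Theorem 3.2 gives at most $2q$ alternations.

*Property (T2).* Given a subfamily and an interval $J$, overwrite the top level, and all lower sites outside $J$, with fixed states whose mirrors are flat. The resulting family has height $h-1$. Distinct restrictions to $J$ remain distinct, because the top level was already fixed.

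Consider a pair $\sigma,\tau$ of the subfamily. A strand of its new diagram is an old strand unless it leaves $J$ or reaches a former gate. At most $2w$ strands leave $J$.

Follow any other such strand from its changed site to its first gate. Up to that point it obeys the mirrors of $\sigma$, and the next link in $\sigma$ is a root. This portion is thus the end of a trail of $\sigma$. That trail also arrives at the changed site, so its root is open. Different strands give different last links, hence different trails, and there are at most $6w$ of them.

At most $8w$ strands are new, so at most $16w$ contours are new. The overwritten family has at most $q+16w$ defects per pair, as required. ∎

## 4 Worst-case instances

We now show that the degree of the polynomial is exponential in $k$. The construction works for every $\ell_p$ distance with $1\le p<\infty$, including the Euclidean distance.

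**Theorem 4.1.** For all $h\ge1$ and $M\ge2$, there is an instance with $\mathcal O(h5^hM)$ points on $2h+1$ rows whose profile has at least $M^{2^h}$ breakpoints. The same holds for the loading curve of the last source in left-to-right order.

For fixed $k\ge3$, this gives $\Omega\big(N^{2^{\lfloor(k-1)/2\rfloor}}\big)$ cost changes. For $M=2$, it gives $2^{\Omega(N^{0.43})}$ changes on $\mathcal O(\log N)$ rows.

*Proof.* Call a *circuit* a subgraph of a grid with at least two columns that contains the first and last columns entirely and connects them. Its vertical edges have zero cost. Each horizontal edge, oriented to the right, has a cost

$$
\max\big(a(x-c),\,a'(x-c)\big),\qquad a\le a',\quad x\in\mathbb R .
$$

Flow is sent from the first column to the last, and we require the cost curve to be finite. Conditions (1) apply with these two columns as poles.

A single row of $M$ edges with costs $|x-1|,\dots,|x-M|$ is a circuit with $M$ breakpoints. Apply Lemma 4.1 to it $h$ times, and then Lemma 4.2. ∎

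**Lemma 4.1.** A circuit with $k$ rows, $\ell$ columns and $M\ge2$ breakpoints yields a circuit with $k+2$ rows, $5\ell$ columns and at least $M^2$ breakpoints.

*Proof.* Let $F$ be the cost curve. Let $\eta$ be the least distance between two of its breakpoints, and $\gamma$ the least jump of its slope.

We first rescale one copy of the circuit. Fix a unit flow $\chi$ between the end columns, and replace each cost $f_e(x)$ by $Af_e(Bx+C\chi_e)$, with $A,B>0$. Add $-\gamma x/2$ on the horizontal edges between the first two columns. Up to additive constants, this is a circuit with curve

$$
\Psi(z)=AF(Bz+C)-\gamma z/2 .
$$

Take $C$ below all breakpoints of $F$, then $B$ large, then $A$ small. The $M$ breakpoints of $\Psi$ now lie in $(0,\eta)$, and its slopes lie in $(-\gamma,0)$.

Form a bridge on four nodes $S,U,V,T$. Use copies of the original circuit for $SU$, $SV$, $UT$ and $VT$, and the rescaled copy for $UV$.

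To draw it, place the five blocks side by side in the order $SU,SV,UV,UT,VT$. Their ten end columns represent

$$
S,\ U,\ S,\ V,\ U,\ V,\ U,\ T,\ V,\ T .
$$

In a new top row, use zero-cost paths to join ends $2,5,7$ and, separately, ends $8,10$. In a new bottom row, join ends $1,3$ and, separately, ends $4,6,9$. Complete the first and last columns with zero-cost edges.

Let $\xi$ be a breakpoint of $F$, and $g$ the slope to its right. Let $z$ be a breakpoint of $\Psi$. Send $\xi+z$ through $SU$ and $VT$, send $\xi$ through $SV$ and $UT$, and send $z$ through $UV$. For every $\psi\in\partial\Psi(z)$, the potentials

$$
y_T=0,\qquad y_V=g,\qquad y_U=g+\psi,\qquad y_S=2g+\psi
$$

satisfy (1), because $g\in\partial F(\xi+z)$ and $g+\psi\in\partial F(\xi)$. The new curve is thus finite and has several subgradients at $2\xi+z$. These $M^2$ values are distinct. ∎

**Lemma 4.2.** A circuit with $k\ge2$ rows and $\ell$ columns yields a UOT instance with $\mathcal O(k\ell)$ points on $k$ rows. Its profile and its last loading curve in left-to-right order each have at least as many breakpoints as the circuit.

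*Proof.* For every breakpoint $\theta$ of the circuit, fix an optimal flow and two potentials with different values of $y_S$. We choose $\varepsilon$ small and $K$ large with respect to these finitely many solutions.

*The points.* Put row $r$ at height $10r$. Each point belongs to a vertex of the grid and has a *depth*. Its base potential $\pi$ is the depth on even rows, and $10$ minus the depth on odd rows.

- A vertex in column $j$ has seven points at abscissae $8j+1,\dots,8j+7$, with depths $1,2,1,2,1,2,1$.
- For a vertical edge between rows $r$ and $r+1$ in column $j$, change the depth to $0$ at abscissa $8j+2+2(r\bmod3)$ in both rows.
- For a horizontal edge $(u,v)$ leaving column $j$, give $u$ a point $P$ at $8j+8+\delta$ with depth $2+\delta$. Give $v$ a point $Q$ at $8j+8+\delta'$ with depth $2-\delta'$. Here $(\delta,\delta')$ is $\frac\varepsilon2(a,a')$ on odd rows and $-\frac\varepsilon2(a',a)$ on even rows.
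- Extend the first vertex of row 1 to the left by twenty points at unit spacing, with depths $2,1,\dots,2,1$. Two units further, add a point $S^*$ of depth $-1$. Extend the last vertex of row 2 to the right in the same way, ending at $T^*$.

Call *wires* the segments between consecutive points of one vertex, and the vertical segments that represent vertical edges. Along each wire, $\pi$ changes by exactly its length.

*The potentials.* For each fixed circuit potential $y$, put $\phi=\pi+\varepsilon y_v$ on the points of $v$. Along wires, $\phi$ changes exactly as $\pi$ does. On a horizontal edge,

$$
\phi(P)-\phi(Q)=\varepsilon\Big(y_u-y_v-\frac{a+a'}2\Big),\qquad
\lVert P-Q\rVert=\varepsilon\,\frac{a'-a}2 . \tag{3}
$$

We have $a\le y_u-y_v\le a'$, and a missing horizontal edge leaves two points of equal depth at distance $2$. Hence $\phi$ is 1-Lipschitz on each row.

Consider two points in different rows, at $\varepsilon=0$. If one of them is $S^*$ or $T^*$, their potentials differ by at most $12$ and their distance exceeds $20$. Otherwise their potentials differ by at most $10$ and their distance is at least $10$. Equality in both requires two vertically adjacent points of depth $0$. By the choice of $r\bmod3$, these are joined by a wire.

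Thus $\phi$ is 1-Lipschitz on all points for small $\varepsilon$. Its maximum is at $S^*$ and its minimum is at $T^*$.

*The masses.* Route each fixed circuit flow from $S^*$ to $T^*$ along the wires and the segments $PQ$. Subtract the constant $c$ of each horizontal edge on its segment $PQ$. Add $K$ on every wire, in the direction of decreasing $\pi$. By (1) and (3), all flow now moves along segments on which $\phi$ drops by the full length.

The net supply is $K+\theta$ at $S^*$ and $-(K+\theta)$ at $T^*$. At every other point it is independent of $\theta$. Make each such point a source or a sink with this amount, or omit it if the amount is zero. Give $S^*$ the supply $2K$ and $T^*$ the demand $3K$.

*Optimality.* Shift $\phi$ so that $\phi(T^*)=0$, and write $\Lambda=\phi(S^*)=12+\varepsilon y_S$. Since $\phi$ is 1-Lipschitz and $0\le\phi\le\Lambda$, every partial transport plan of mass $\mu$ costs at least

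$$
\sum_{i,j}x_{ij}\big(\phi(u_i)-\phi(v_j)\big)\ \ge\
\Lambda\mu-\sum_i s_i\big(\Lambda-\phi(u_i)\big)-\sum_j d_j\,\phi(v_j).
$$

A path decomposition of our flow attains this bound, since it exhausts every source except $S^*$ and fills every sink except $T^*$. So $\Lambda$ is a subgradient of the profile, and also of the loading curve of $S^*$ when it is loaded last.

Each breakpoint of the circuit gives two values of $\Lambda$ at the same mass, hence a breakpoint of both curves. Finally, reflect the plane so that $S^*$ is the rightmost source. ∎

## 5 Conclusion

We showed that bundling steps of equal cost makes SSP polynomial on any fixed number of rows, for arbitrary masses and any order of the sources. The proof encodes solutions by mirrors, limits their differences with Euler's formula, and recovers them one level at a time.

We also showed that two additional rows can square the number of cost changes. An algorithm that visits every change, as the 1D algorithm does, therefore cannot be near-linear on three rows, and cannot be polynomial on logarithmically many.

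Two questions remain. The degree lies between $2^{\Omega(k)}$ and $2^{\mathcal O(k\log k)}$, and we do not know whether the factor $\log k$ is needed. Our upper bound also relies on the Manhattan distance being realized by a grid, and the Euclidean case is open.
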